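# Overlapping Views of Vector-Valued Messages in the Shuffle Model of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who holds a long vector can report on it by sampling a few of its $d$ coordinates and randomizing their values. If this report is cut into overlapping fragments that are shuffled separately, the sampled indices may allow the analyzer to put it back together. In this work we determine how many users are needed to restore differential privacy.

The answer is governed by a partition connectivity of the pattern of overlaps. We first prove a privacy guarantee for every pattern and every dataset, and then give an attack that matches it. Each fragment of two coordinates is private on its own with a number of users independent of $d$. Jointly, such fragments need $d^{1+o(1)}$ users when they form a long path, $d^{3/2+o(1)}$ when they form a square grid, and $d^{5/3+o(1)}$ when they form a planar triangulation. The guarantee rests on an entropy argument that applies even when almost every cell of every released histogram is empty.

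## 1 Introduction

Distributed devices often hold high-dimensional data whose aggregate is useful and whose individual records are sensitive. Differential Privacy (DP) [1] limits what can be learned about any one record. The Shuffle Model [2, 3] achieves it by having users randomize their messages and then hiding who sent which.

Scott, Cormode and Maple [4] apply this model to vectors in $[0,1]^d$. Each user fills $t$ *slots*, each with a random coordinate index and a randomized value of that coordinate. Their analysis distinguishes the *vector view*, which contains the shuffled complete messages, from the $t$ *scalar views*, which each contain one slot. It treats the first as the union of the others.

Between these extremes lie views of several slots at a time. They are natural for the matrices and tensors that [4] proposes as a next step. A pair of slots gives an unbiased sample of one entry of the second-moment matrix, and overlapping pairs give many such samples from the same $t$ randomized values. However, a slot that appears in two views shows the same index in both, and so links them. We therefore ask:

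> When does a union of overlapping views give back the vector view, and how many users does it take to keep that union private?

To our knowledge this question has not been studied. Composition theorems do not answer it, because the views share their randomness. Amplification bounds for the complete message [6] do apply, but they require a number of users exponential in $t$.

Our answer uses one combinatorial quantity. Call a family of views *$\theta$-rigid* if every way of splitting it into $p$ groups repeats at least $\theta(p-1)$ slots between the groups. Let $s(\theta)$ be the largest number of slots covered by a $\theta$-rigid subfamily. Fix the randomizer, and ignore factors polynomial in $t$, $\log d$ and the number of views.

Our first contribution (Theorem 4.1) is that $d^{\theta}e^{O(s(\theta))}\log(1/\delta)/\varepsilon^2$ users suffice for $(\varepsilon,\delta)$-DP. Our second (Theorem 5.1) is that $\min\{d^\theta,e^{\Omega(s(\theta))}\}$ users are necessary. Together they give the following exact exponents when $\log^2 d\ll t\le d^{o(1)}$.

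| Views | Users necessary and sufficient |
|---|---|
| Disjoint sets of $r$ slots | $d^{o(1)}$ |
| All windows of $r\ge2$ consecutive slots | $d^{r-1+o(1)}$ |
| Edges of a square grid | $d^{3/2+o(1)}$ |
| Edges of a planar triangulation | $d^{5/3+o(1)}$ |
| All sets of $r\ge2$ slots | $d^{r+o(1)}$ |

The main difficulty lies in the privacy guarantee. For the grid, each histogram has about $d^2$ cells and only about $d^{3/2}$ entries, so a user's fragments are typically unique. The user is protected because the fragments of the whole population can be reassembled in many ways. We avoid constructing these reassemblies. Instead we add the users one at a time and account for the entropy of the histograms.

## 2 Related Work

The Shuffle Model grew out of the architecture of Bittau *et al.* [2] and was formalized by Cheu *et al.* [3]. Balle *et al.* [5] introduced the privacy blanket for scalar sums. Feldman *et al.* [6] showed that $O(e^{\varepsilon_0}\log(1/\delta)/\varepsilon^2)$ users suffice for any $\varepsilon_0$-private local randomizer, by regarding other users as occasional clones of the target. We borrow their decomposition and apply it slot by slot.

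Following Scott *et al.* [4], the accuracy of shuffled vector summation was studied by Asi *et al.* [7] and by Takagi and Liew [8]. Su *et al.* [9] bound mutual information in the Shuffle Model. These works do not consider overlapping views of one randomized message.

Fanti *et al.* [10] split strings into short pieces in order to recover popular strings. Erlingsson *et al.* [11] remarked that the privacy of overlapping fragments was not understood in general. Their later work [12] analyzes disjoint attribute fragments and re-randomized copies of a report.

Overlapping histograms can also be analyzed with the local limit theorem of Kuperberg *et al.* [13]. That theorem needs more records than cells, which is the opposite of our regime.

Several ideas from other areas are used below. What we call rigidity extends the strength of a graph [14], and is an instance of the multivariate mutual information of Chan *et al.* [15]. The partition in Lemma 3.1 comes from Narayanan's principal lattice of partitions [16]. Our entropy accounting is modelled on the area theorem of coding theory [17], and our second moment on privacy amplification by hashing [18]. The attack is a form of shotgun assembly [19].

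## 3 Preliminaries

We write $[t]=\{1,\dots,t\}$. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information.

### 3.1 Differential Privacy

Datasets $D,D'\in([0,1]^d)^n$ are neighbouring if they differ in the vector of one user. We call this user the *target* and the others the *crowd*. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighbouring datasets and all events $E$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

### 3.2 Measuring Overlap

A *pattern* $\mathcal H$ is a family of $m$ nonempty subsets of $[t]$. Families may contain repeated sets. The *span* of a family $\mathcal A$ is $|\bigcup\mathcal A|$, and its *excess* is
$$\operatorname{ex}(\mathcal A)=\sum_{S\in\mathcal A}|S|-\Big|\bigcup\mathcal A\Big|.$$
The excess counts every occurrence of a slot after the first, so shrinking the sets cannot increase it. If $\mathcal A$ is partitioned into groups $\mathcal A_1,\dots,\mathcal A_p$ with unions $V_1,\dots,V_p$, then
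$$\operatorname{ex}(\mathcal A)=\operatorname{ex}(V_1,\dots,V_p)+\sum_{h=1}^p\operatorname{ex}(\mathcal A_h).\tag{1}$$

Let $\theta>0$. We say that a nonempty family $\mathcal A$ is

- *$\theta$-rigid* if $\operatorname{ex}(V_1,\dots,V_p)\ge\theta(p-1)$ for every such partition;
- *$\theta$-loose* if $\operatorname{ex}(\mathcal B)\le\theta(|\mathcal B|-1)$ for every nonempty subfamily $\mathcal B$.

Let $s(\theta)$ be the largest span of a $\theta$-rigid subfamily of $\mathcal H$. A single set is always rigid, and $s(\theta)$ is non-increasing in $\theta$.

**Lemma 3.1.** *Let $\theta>0$.*

*(a) Every pattern can be partitioned into $\theta$-rigid groups whose unions form a $\theta$-loose family.*

*(b) Every $\theta$-rigid family is $1$-rigid. Hence $s(\theta)=s(1)$ for $\theta\le1$.*

*Proof.* (a) Choose a partition minimizing $\sum_h(|V_h|-\theta)$. Splitting a group cannot lower this sum, which says that the group is rigid. Merging several groups cannot lower it either, which says that the unions are loose.

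(b) The two sides of every bipartition share a slot. The groups of any partition can therefore be ordered so that each group after the first meets an earlier one. This gives excess at least $p-1$. ∎

## 4 Overlapping Views in the Shuffle Model

In this section we describe the mechanism and prove its privacy guarantee.

### 4.1 Basic Randomizer

Fix a precision $k\ge1$ and a noise rate $\gamma\in(0,1)$. Steps 1–3 below are the randomizer of [4], except that we sample the indices with replacement so that the slots are independent.

> **Algorithm 1: Local Randomizer with Pattern $\mathcal H$**
>
> **Input:** $\vec x_i\in[0,1]^d$. Perform steps 1–3 independently for each slot $j\in[t]$.
>
> 1. Sample an index $\alpha_{ij}$ uniformly from $[d]$.
> 2. Round $k\,x_i^{(\alpha_{ij})}$ randomly and without bias to an adjacent integer.
> 3. With probability $\gamma$, replace the result by a uniform element of $\{0,\dots,k\}$. Call the outcome $y_{ij}$.
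>
> **Output:** for each $S\in\mathcal H$, the fragment $(\alpha_{ij},y_{ij})_{j\in S}$.

The fragments belonging to each $S$ are shuffled separately, so the analyzer learns their histogram. We call this histogram the *view* of $S$. The pattern $\{[t]\}$ releases the complete messages, as in the vector view of [4]. The pattern of all singletons corresponds to the scalar views.

Let $n^*$ be the least number of users for which the release of all $m$ views is $(\varepsilon,\delta)$-DP. Privacy then holds for every $n\ge n^*$, since adding users is post-processing.

The difference between these views matters even for the original protocol. Theorem 4.1 of [4] composes over slots, and for fixed $d,k,t,\varepsilon,\delta$ it takes $\gamma=\Theta(1/n)$. This does not protect complete messages when $t\ge2$. If all inputs are zero, a message whose values all equal $k$ appears with probability at most $n\gamma^t\to0$. If one input is all ones, such a message appears with probability tending to $1$. This example does not affect the choice $t=1$ recommended in [4].

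### 4.2 Privacy Analysis of Algorithm 1

**Theorem 4.1.** *Let $\mathcal H$ be any pattern of $m$ sets, and let $\theta>0$. Put $q=\lceil3(k+1)/\gamma\rceil$ and $\Lambda=d^{\theta}q^{5s(\theta)}$. Then, for an absolute constant $C$,*
$$n^*\le C\,m^2\Lambda\log(m\Lambda)\,\frac{\log(1/\delta)}{\varepsilon^2}.$$

*Proof.* Write $s=s(\theta)$. The view of a set determines the views of its subsets. By Lemma 3.1(a), we may therefore assume that $\mathcal H$ is $\theta$-loose and that its sets have size at most $s$. Such a family is also $s$-loose, so we may assume that $\theta\le s$.

We first fix the target's randomized values. For every slot $j$ and index $\alpha$, draw in advance the value $v_j(\alpha)$ that the target would report under $D$, and the value $v'_j(\alpha)$ that it would report under $D'$. It suffices to prove the DP inequality for each fixed pair $v,v'$ and then average. The target's indices remain random.

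Next we refine the messages of the crowd. Given the index $\alpha$, user $i$ reports each value $a$ with some probability $\rho_i(a\mid\alpha)\ge\gamma/(k+1)\ge3/q$. In slot $j$, let this user draw a triple $(\alpha,w,u)$. The index $\alpha$ is uniform, the *mark* $u$ is uniform in $\mathbb Z_q$ and independent of $(\alpha,w)$, and
$$\Pr[w=a\mid\alpha]=\frac{\rho_i(a\mid\alpha)-\frac1q\mathbf 1[a=v_j(\alpha)]-\frac1q\mathbf 1[a=v'_j(\alpha)]}{1-2/q}\ \ge\ \frac1q .$$
The user reports $v_j(\alpha)$ if $u=1$, reports $v'_j(\alpha)$ if $u=2$, and reports $w$ otherwise. This reproduces the distribution of Algorithm 1.

Let $Z_i$ be the refined message, which consists of $t$ independent triples. Let $\mu_i$ be its law and $U_i\in\mathbb Z_q^t$ its vector of marks. With $K=dq^2$, the marginal on any set $V$ of slots satisfies
$$K^{-|V|}\le\mu_{i,V}(z_V)\le(q/K)^{|V|}.\tag{2}$$

For a message $z$, let $\Phi(z)$ be the list of the $m$ one-entry histograms of its fragments $z_S$. The views of a group of users are the sum of their $\Phi$'s. The central step is to show that the refined views reveal almost nothing about the marks of some user.

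**Lemma 4.2.** *Take any $N\ge4m$ users of the crowd, and let $T=\sum_i\Phi(Z_i)$ be their refined views. One of these users satisfies*
$$I(U_i;T)\le\frac{5m^2\Lambda(1+\log N)}{N}.$$

*Proof.* Order the users by an independent uniform permutation $\pi$. Let $Z^{(l)}$ be the message in position $l$, let $U^{(l)}$ be its marks, and put $T^{(l)}=\sum_{h\le l}\Phi(Z^{(h)})$. With $\bar\mu=\frac1N\sum_i\mu_i$, define
$$F_l(z)=\prod_{S\in\mathcal H}\frac{T^{(l)}_S(z_S)}{l\,\bar\mu_S(z_S)},\qquad G_l(u)=\mathsf E_{z\sim\mu_{\pi(l)}}\big[F_l(z)\mid z\text{ has marks }u\big].$$
Both functions are determined by $(\pi,T^{(l)})$. One can think of $F_l$ as the likelihood ratio used by an analyzer who treats the views as independent. Set
$$I_l=I(U^{(l)};T^{(l)}\mid\pi),\qquad J_l=I(Z^{(l)};T^{(l)}\mid\pi)-\mathsf E\log F_l(Z^{(l)}).$$

We claim first that
$$\sum_{l=1}^NJ_l\le0.\tag{3}$$
The messages are independent given $\pi$, so
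$$I(Z^{(l)};T^{(l)}\mid\pi)=H(T^{(l)}\mid\pi)-H(T^{(l-1)}\mid\pi).$$
These terms sum to $H(T)$.

Now fix $S$. The successive fragments that land in a cell $a$ bring its count to $1,2,\dots,T_S(a)$. Hence
$$\prod_{l=1}^N\frac{T_S^{(l)}(Z^{(l)}_S)}{l\,\bar\mu_S(Z_S^{(l)})}=\frac{\prod_aT_S(a)!}{N!\,\prod_a\bar\mu_S(a)^{T_S(a)}}.$$
The right side is the reciprocal of the probability of $T_S$ under the multinomial distribution with parameters $N$ and $\bar\mu_S$. By Gibbs' inequality its expected logarithm is at least $H(T_S)$. Since $H(T)\le\sum_SH(T_S)$, this proves (3).

Let $U^*$ be uniform on $\mathbb Z_q^t$ and independent of everything else. We claim next that
$$I_l\le2J_l+\log\mathsf E\big[G_l(U^*)^2\big].\tag{4}$$
If $\hat\mu$ is the conditional law of $Z^{(l)}$ given $(\pi,T^{(l)})$, then
$$J_l=\mathsf E\sum_z\hat\mu(z)\log\frac{\hat\mu(z)}{\mu_{\pi(l)}(z)F_l(z)}.$$
The denominators for the messages with marks $u$ sum to $q^{-t}G_l(u)$. Grouping by marks, the log-sum inequality gives
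$$J_l\ge I_l-\mathsf E\log G_l(U^{(l)}).$$
As $U^{(l)}$ is uniform and independent of $\pi$, the quantity $I_l$ is the relative entropy of $(U^{(l)},\pi,T^{(l)})$ from $(U^*,\pi,T^{(l)})$. The Donsker–Varadhan inequality $\mathsf E_P\log g\le\mathrm{KL}(P\|Q)+\log\mathsf E_Q\,g$, applied to $g=G_l^2$, gives
$$2\,\mathsf E\log G_l(U^{(l)})\le I_l+\log\mathsf E\big[G_l(U^*)^2\big].$$
Combining the last two displays proves (4).

The looseness of the pattern enters only through the following estimate.

**Lemma 4.3.** *For every $l\in[N]$, we have $\log\mathsf E[G_l(U^*)^2]\le5m^2\Lambda/l$.*

*Proof.* See Appendix. ∎

Summing (4) and using (3) gives $\sum_lI_l\le5m^2\Lambda(1+\log N)$. So for some $l$ and some fixed ordering, the user $i=\pi(l)$ satisfies the claimed bound with $T^{(l)}$ in place of $T$. Adding the independent messages of the remaining users cannot increase the mutual information. This proves Lemma 4.2. ∎

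We return to Theorem 4.1. Choose $N=O(m^2\Lambda\log(m\Lambda))$, with $N\ge4m$, so that the bound in Lemma 4.2 is at most $1/8$. Select $b=\lceil18\varepsilon^{-2}\log(4/\delta)\rceil$ disjoint blocks of $N$ users from the crowd. We will show that these blocks suffice.

Consider one block, and its user $i$ from Lemma 4.2. Adding a fixed vector to everyone's marks preserves the joint law of the messages and merely relabels the cells of $T$. Therefore the relative entropy of the law of $T$ given $U_i=u$ from the law of $T$ is the same for all $u$, and equals $I(U_i;T)$. By Pinsker's inequality, the laws of $T$ given $U_i=(1,\dots,1)$ and given $U_i=(2,\dots,2)$ are within total variation distance $1/2$.

Now erase $w$ from every triple whose mark is $1$ or $2$. This can be done on the histograms, and the result still determines the real views. Let $Y$ be a message with independent uniform indices and all marks $1$, and let $Y'$ be the same with all marks $2$. They map to the target's real message under $D$ and under $D'$ respectively.

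Let $X_h$ be the erased views of block $h$, without its selected user. We have shown that the laws $Q_h$ of $\Phi(Y)+X_h$ and $Q'_h$ of $\Phi(Y')+X_h$ have overlap
$$\omega_h:=\sum_\tau\min\{Q_h(\tau),Q'_h(\tau)\}\ge\tfrac12 .$$
It remains to turn these constant overlaps into the DP inequality.

**Lemma 4.4.** *Let $X=\sum_{h=1}^bX_h$. For every event $E$,*
$$\Pr[\Phi(Y)+X\in E]\le e^\varepsilon\Pr[\Phi(Y')+X\in E]+\delta.$$

*Proof.* Define $f_h=\min\{1,Q'_h/Q_h\}$ on the support of $Q_h$, and let $R=\sum_hf_h(\Phi(Y)+X_h)$. Define $f'_h$ and $R'$ symmetrically. We have $f_hQ_h=f'_hQ'_h$, and the other blocks are independent of block $h$ and of the target. Summing over $h$ therefore gives
$$\mathsf E\big[R\,\mathbf 1[\Phi(Y)+X\in E]\big]=\mathsf E\big[R'\,\mathbf 1[\Phi(Y')+X\in E]\big].\tag{5}$$

For $g\in\mathbb Z_d^t$, shift the index in slot $j$ cyclically by $g_j$ whenever that slot has mark $1$ or $2$. Each erased symbol $(\alpha,1)$ or $(\alpha,2)$ has probability $1/(dq)$ for every user of the crowd. The shifts thus preserve the laws of $X_h$, $Y$ and $Y'$, and hence the functions $f_h$. They also act transitively on the possible values of $Y$. It follows that
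$$\mathsf E\big[f_h(\Phi(Y)+X_h)\mid Y\big]=\omega_h$$
for every value of $Y$.

Given $Y$, the variable $R$ is therefore a sum of $b$ independent terms in $[0,1]$, with mean $\omega=\sum_h\omega_h\ge b/2$. The same holds for $R'$ given $Y'$. By Hoeffding's inequality, each of the events $R<(1-\varepsilon/3)\omega$ and $R'>(1+\varepsilon/3)\omega$ has probability at most $e^{-\varepsilon^2b/18}\le\delta/4$.

Write $P$ and $P'$ for the two probabilities in the lemma. Then (5) yields
$$(1-\varepsilon/3)\,\omega\,(P-\delta/4)\le(1+\varepsilon/3)\,\omega P'+b\delta/4.$$
Since $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le e^\varepsilon$ and $b\le3(1-\varepsilon/3)\omega$, we obtain $P\le e^\varepsilon P'+\delta$. ∎

The real views are obtained by mapping each symbol to its reported index and value, and then adding the fragments of the unused users. This post-processing is the same under $D$ and $D'$. Hence $n^*\le bN+1$, which completes the proof of Theorem 4.1. ∎

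The proof used only that the slots are independent, that the indices are uniform, and that each value has probability at least $3/q$. It therefore covers any other value randomizer with this property.

## 5 Reassembling Views in the Shuffle Model

In this section we show that, with fewer than about $d^\theta$ users, the analyzer can recover the target's message on the span of any $\theta$-rigid family.

### 5.1 Reassembly Algorithm

Fix a subfamily $\mathcal A$ of $\mathcal H$. A *gluing* is a choice of one fragment from each view in $\mathcal A$ such that the chosen fragments show the same index on every shared slot. Equal fragments from different users count as different items. A gluing is *isolated* if it shares no fragment with any other gluing.

> **Algorithm 2: Reassembly Test**
>
> **Input:** the views of a family $\mathcal A$ of span $s$.
>
> 1. List the isolated gluings.
> 2. Accept if one of them shows the value $k$ in at least $\big(\frac{\gamma}{k+1}+\frac{1-\gamma}{2}\big)s$ slots.

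Each fragment belongs to the gluing formed by its owner's fragments. An isolated gluing is therefore always part of the true message of a single user.

### 5.2 Analyzing the Attack

**Theorem 5.1.** *For every pattern of $m$ sets and every $\theta\ge1$,*
$$n^*>\frac1{10}\min\Big\{\Big(\frac d{3mt}\Big)^{\theta},\ e^{(1-\gamma)^2s(\theta)/2}\Big\}.$$

*Proof.* Suppose that $n\ge1$ is at most the right side, which forces $3mt\le d$. Run Algorithm 2 on a $\theta$-rigid subfamily $\mathcal A$ of span $s=s(\theta)$. Let the crowd hold the zero vector, and let the target hold either the zero vector or the all-ones vector.

A slot shows the value $k$ with probability $\frac\gamma{k+1}$ on the first input, and with probability $\frac\gamma{k+1}+1-\gamma$ on the second. By Hoeffding's inequality, a message falls on the wrong side of the threshold with probability at most $e^{-(1-\gamma)^2s/2}\le1/(10n)$. So if all inputs are zero, the test accepts with probability at most $1/10$.

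We now bound the probability that the target's gluing is not isolated. In that case some gluing uses the fragments of exactly $p$ users, including the target, where $2\le p\le m$. Partition $\mathcal A$ by the owner of the chosen fragment. If a slot lies in the unions of $c$ groups, then $c$ of these users drew the same index in that slot.

Order the $p$ users, and call a (user, slot) pair a *repeat* if an earlier user drew the same index in that slot. By rigidity there are at least $L=\lceil\theta(p-1)\rceil\ge p-1$ repeats.

For a fixed set of $p$ users, only $(p-1)t$ pairs can be repeats. Each is a repeat with probability at most $m/d$, conditionally on the earlier draws. The probability of at least $L$ repeats is thus at most
$$\binom{(p-1)t}{L}\Big(\frac md\Big)^L\le\Big(\frac{emt}d\Big)^L\le\Big(\frac{3mt}d\Big)^{\theta(p-1)}\le(10n)^{-(p-1)}.$$
There are at most $n^{p-1}$ such sets containing the target. Summing over $p\ge2$, the target's gluing fails to be isolated with probability at most $1/9$.

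If the target holds the all-ones vector, the test therefore accepts with probability at least $1-\frac1{10}-\frac19$. This exceeds $\frac e{10}+\frac12$, so the views are not even $(1,1/2)$-DP. ∎

### 5.3 Matching the Bounds

For every pattern, the two theorems are controlled by the point at which $s(\theta)$ crosses $\theta\log d$.

**Corollary 5.2.** *Fix $k$ and $\gamma$, suppose that $3mt\le\sqrt d$, and let*
$$\Psi=\sup_{\theta>0}\min\{\theta\log d,\ s(\theta)\}.$$
*There are constants $c,C>0$, depending only on $k$ and $\gamma$, such that*
$$c\Psi-3\le\log n^*\le C\Psi+3\log m+\log\frac{\log(1/\delta)}{\varepsilon^2}+C.$$

*Proof.* By Lemma 3.1(b) the supremum may be taken over $\theta\ge1$, so Theorem 5.1 gives the lower bound. For the upper bound take $\theta=2\Psi/\log d$. Then $s(\theta)\le\Psi$, so $\log\Lambda\le(2+5\log q)\Psi$ in Theorem 4.1. ∎

When $s(\theta)$ jumps across the scale $\log d$, we obtain the exact exponent.

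**Corollary 5.3.** *Fix $k$, $\gamma$ and $\theta^*\ge1$. Let $d\to\infty$ with $m$, $t$, $1/\varepsilon$ and $\log(1/\delta)$ all at most $d^{o(1)}$. Suppose that $s(\theta)/\log d$ tends to $0$ for each fixed $\theta>\theta^*$, and to $\infty$ for each fixed $\theta\in(0,\theta^*)$. Then*
$$n^*=d^{\theta^*+o(1)}.$$

*Proof.* Theorem 4.1 gives $n^*\le d^{\theta+o(1)}$ for each $\theta>\theta^*$. Theorem 5.1 and Lemma 3.1(b) give $n^*\ge d^{\max\{\theta,1\}-o(1)}$ for each $\theta\in(0,\theta^*)$. ∎

To summarize, the transition is abrupt. Just below the exponent $\theta^*$, the views are not $(1,1/2)$-DP. Just above it, they are $(\varepsilon,\delta)$-DP with $\varepsilon\to0$ and with $\delta$ smaller than any inverse polynomial in $d$.

## 6 Evaluation on Specific Patterns

We now derive the table in Section 1. We work in the regime of Corollary 5.3, with $r$ fixed and $t/\log^2d\to\infty$.

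### 6.1 Disjoint Views

For disjoint sets of size $r$, we have $s(\theta)=r$ for every $\theta>0$. Letting $\theta\to0$ in Theorem 4.1 gives a bound with no dependence on $d$, which is $d^{o(1)}$ in our regime. This includes the case of a single view.

### 6.2 Overlapping Views

Suppose that $\mathcal H$ covers $[t]$ by sets of size $r$ and is $\theta^*$-loose. For $\theta>\theta^*$ its only rigid subfamilies are single sets, so $s(\theta)=r$.

For $\theta<\theta^*$, define the *slack* $\kappa=\theta^*(m-1)-\operatorname{ex}(\mathcal H)$. If the partition of Lemma 3.1(a) has $p$ groups, then (1) gives $\operatorname{ex}(\mathcal H)\le\theta(p-1)+\theta^*(m-p)$. Therefore
$$p\le1+\frac{\kappa}{\theta^*-\theta}\qquad\text{and}\qquad s(\theta)\ge\frac tp.\tag{6}$$
In each case below we obtain $s(\theta)=\Omega(\sqrt t)$ for fixed $\theta<\theta^*$, so Corollary 5.3 applies.

**Windows.** Any $a$ distinct windows of length $r$ span at least $r+a-1$ slots, with equality for the whole pattern. The pattern is thus $(r-1)$-loose with $\kappa=0$, and $n^*=d^{r-1+o(1)}$.

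**Square grid.** A subgraph with $a\ge2$ edges and span $\ell$ is planar and bipartite, so $a\le2\ell-4$. Its excess is $2a-\ell\le\frac32(a-1)$. The whole grid has $m=2t-2\sqrt t$ edges, so $\kappa=\sqrt t-\frac32$. Hence $n^*=d^{3/2+o(1)}$.

**Planar triangulation.** Here $a\le3\ell-6$, so the excess is at most $\frac53(a-1)$. With $m=3t-6$ we have $\kappa=\frac13$. Hence $n^*=d^{5/3+o(1)}$.

**All sets of size $r\ge2$.** This pattern is $r$-loose with $\kappa=t-r$, so (6) gives $p=O(t)$. Some group contains at least $\binom tr/p$ sets, and therefore spans at least $tp^{-1/r}=\Omega(\sqrt t)$ slots. Hence $n^*=d^{r+o(1)}$.

## 7 Conclusion

The indices sampled by the randomizer of Scott *et al.* [4] are independent of the data, yet they decide the privacy of overlapping views. With somewhat fewer than $d^\theta$ users, the analyzer can reassemble any $\theta$-rigid family of views. With somewhat more, the release is private provided that all such families are small. This gives the exact exponent for each pattern in Section 6, against worst-case datasets.

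Three questions remain open. When the rigid families have span of order $\log d$, we determine the exponent only up to a constant factor. We have not optimized the dependence on the number of views. Finally, Algorithm 2 may take exponential time, so an efficient analyzer might face a lower threshold.

## Appendix: Proof of Lemma 4.3

We have $\mathsf E[G_l(U^*)^2]=\mathsf E[F_l(z)F_l(z')]$. Here $z$ and $z'$ are drawn independently from $\mu_{\pi(l)}$ conditioned on having marks $U^*$, and independently of the users' messages.

The product $F_l(z)F_l(z')$ has $2m$ factors. The factor for $S$ and $z$ is the average, over a position $h\in[l]$, of
$$\mathbf 1[Z^{(h)}_S=z_S]\,/\,\bar\mu_S(z_S),$$
and likewise for $z'$. Let every factor pick its position independently and uniformly, and fix these picks for now.

Let $c_h$ be the number of factors that pick $h$. Call $h$ *busy* if $c_h\ge2$, or if $h=l$ and $c_l\ge1$. For a busy position put $\nu_h=c_h-1$ if $h\ne l$, and $\nu_l=c_l$. Let $\nu$ be the sum of the $\nu_h$. Note that $\nu_h\ge c_h-1$ and $\nu_h\ge c_h/2$.

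**Making the positions independent.** Condition on $\pi(l)$, $z$ and $z'$. The users in the other picked positions form a sample of size at most $2m$, drawn without replacement from $N-1$ users. Replace them by independent uniform draws from all $N$ users, each with a fresh message. As the integrand is non-negative, this costs a factor of at most
$$\Big(\frac N{N-2m}\Big)^{2m}\le e^{8m^2/N}.$$
The positions now contribute independently. A picked position that is not busy holds a message with law $\bar\mu$, so it contributes exactly $1$.

**Busy positions.** Let $\mathcal A_h$ and $\mathcal A'_h$ be the families of sets whose factors for $z$ and for $z'$, respectively, pick $h$. Let $V_h$ and $V'_h$ be their unions, and give the empty family excess $0$. By (2), a busy position contributes at most
$$\mathbf 1[z=z'\text{ on }V_h\cap V'_h]\;q^{|V_h\cup V'_h|}\,K^{\operatorname{ex}(\mathcal A_h)+\operatorname{ex}(\mathcal A'_h)+|V_h\cap V'_h|}.$$
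Let $W=\bigcup_h(V_h\cap V'_h)$. The indices of $z$ and $z'$ are independent and uniform, so all of the indicators hold with probability at most $d^{-|W|}=(q^2/K)^{|W|}$. After averaging over $z$ and $z'$, the busy positions together contribute at most $q^AK^B$, where
$$A=\sum_h|V_h\cup V'_h|+2|W|,$$
$$B=\sum_h\big(\operatorname{ex}(\mathcal A_h)+\operatorname{ex}(\mathcal A'_h)+|V_h\cap V'_h|\big)-|W|,$$
and the sums run over busy positions.

**Bounding the exponents.** For the first exponent,
$$A\le\sum_h\big(|V_h|+|V'_h|+|V_h\cap V'_h|\big)\le\tfrac32s\sum_hc_h\le3s\nu.$$

For the second, call $h$ *mixed* if both $\mathcal A_h$ and $\mathcal A'_h$ are nonempty. By looseness, a busy position that is not mixed adds at most $\theta(c_h-1)$ to $B$. Over the mixed positions,
$$\sum_h|V_h\cap V'_h|-|W|=\operatorname{ex}\big((V_h\cap V'_h)_h\big)\le\operatorname{ex}\big((V_h)_h\big).$$
The $\mathcal A_h$ are disjoint subfamilies of $\mathcal H$. Still summing over the mixed positions, (1) and looseness give
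$$\operatorname{ex}\big((V_h)_h\big)+\sum_h\operatorname{ex}(\mathcal A_h)=\operatorname{ex}\Big(\bigsqcup_h\mathcal A_h\Big)\le\theta\sum_h|\mathcal A_h|.$$
We also have $\operatorname{ex}(\mathcal A'_h)\le\theta(|\mathcal A'_h|-1)$. The mixed positions therefore add at most $\theta\sum_h(c_h-1)$ in total, and so $B\le\theta\nu$. Since $\theta\le s$,
$$q^AK^B\le\big(d^\theta q^{2\theta+3s}\big)^\nu\le\Lambda^\nu .$$

**Averaging over the picks.** Reveal the picks one at a time. Then $\nu$ counts the factors that pick either $l$ or a position picked earlier. Each factor does so with conditional probability at most $2m/l$. Hence
$$\mathsf E\big[G_l(U^*)^2\big]\le e^{8m^2/N}\Big(1+\frac{2m\Lambda}l\Big)^{2m}\le\exp\Big(\frac{8m^2}N+\frac{4m^2\Lambda}l\Big).$$
As $l\le N$ and $\Lambda\ge8$, the exponent is at most $5m^2\Lambda/l$. ∎
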